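# Model-free discovery of symmetry in differential equations without loss of derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lie point symmetries of a differential equation of order $p$ solve a linear invariance condition. When the equation is unknown, this condition involves $p+1$ derivatives of the observed solutions. Kreider, Harlim and Huang estimate these derivatives from $N$ exact samples of a $d$-dimensional solution manifold with $C^{\ell+1}$ prolongation, and bound the error of the recovered generators by $O(N(\log N/N)^{\ell/d})$. This work shows that the derivatives need not be lost. We express invariance through integrals of Jacobian minors and correct the estimated integrals by their first variation. For $\ell\ge p+d/2$ and noise level $\sigma\in[0,1]$, the error is of order $N^{-1/2}(\sigma+N^{-(\ell+p+1)/d})$. A matching lower bound for a forced equation shows that no method does better in general. We also prove asymptotic normality under noise, and a deterministic bound for arbitrary point sets that is linear in the data error.

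## 1 Introduction

Many differential equations are unchanged by a continuous group of transformations. Once the group is known, it can be used to lower the order of the equation, to construct similarity solutions, and to map one solution to another [1]. Lie's method finds the infinitesimal generators of the group from a formula for the equation. In experiments there is often no such formula, and the generators must be inferred from scattered, imperfect values of solutions.

For point clouds, generators can be computed as the nullspace of a matrix built from tangent spaces [2, 3]. For differential equations, Ko, Kim and Lee [4] represent generators by neural networks, while Hu, Li and Lin [5] combine a dictionary with a learned surrogate equation. More recently, Li et al. [6] search over dictionaries after identifying the equation, and Gurcan, Ustun and Cinbis [7] work directly with sampled jets. Liu et al. [8] control the error of learned generators by the $C^1$ error of a surrogate.

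To our knowledge, the only convergence rate in terms of scattered solution data is Theorem 4.2 of Kreider, Harlim and Huang [9]. They prolong $N$ exact samples to jet space by generalized moving least squares (GMLS) and obtain

$$\|\sin\Theta\|_2=O\big(N(\log N/N)^{\ell/d}\big)\tag{1}$$

with probability at least $1-(p+1)/N$. Here $\Theta$ contains the principal angles between the true and computed spaces of generators. The prolonged solution manifold has dimension $d$ and class $C^{\ell+1}$, with $\ell\ge p$ and $\ell>d$. Noisy data are left as an open problem.

The factor $N$ in (1) can be cancelled against the growth of the spectral gap. The exponent $\ell/d$ is the more serious limitation. The solutions have $s=\ell+p+1$ derivatives, and $p+1$ of them are spent on estimating tangent spaces in jet space. Under noise, no pointwise estimate of derivatives of that order converges faster than $N^{-\ell/(2s+d)}$ over a ball of $C^s$ [10].

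In this work, we recover the same space of generators without this loss. For exact data and the regularity assumed in [9], Theorem 4.1 replaces (1) by

$$\|\sin\Theta\|_2=O\Big((\log N/N)^{\min\{\ell+p+1+d/2,\;2\ell+1\}/d}\Big).\tag{2}$$

If $\ell\ge p+d/2$ and the noise has level $\sigma$, the error at any fixed confidence is

$$O\big(\sigma N^{-1/2}+N^{-s/d-1/2}\big).\tag{3}$$

The condition $\ell\ge p+d/2$ follows from $\ell>d$ for all first-order equations, and for all second-order equations with $d\ge2$. Theorem 5.1 shows that neither term of (3) can be improved in general. Thus the symmetries of an unknown nonlinear equation can be found as accurately as a single integral of a $C^s$ function.

Several ingredients have a history. The rate (3) for integration is due to Bakhvalov [11] for exact data; see Blanchet et al. [12] for variable noise. Test functions are used to identify equations in [13]. Root-$N$ estimation of parameters in an equation of *known* form is studied in [14, 15]. Our correction is a one-step estimator [16], and its weighting by an estimated density follows Delyon and Portier [17]. Our contribution is a weak invariance condition that requires no equation, its error analysis through the null Lagrangian structure of minors [18], and the lower bound.

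The paper proceeds as follows. In §2 we derive the weak invariance condition, and in §3 we turn it into an algorithm. The error bounds are proved in §4. Examples, including the lower bound, are given in §5, and §6 discusses what remains open.

## 2 Lie group theory and weak invariance

We first fix notation and then rewrite Lie's criterion in integral form. Background can be found in [1].

### 2.1 Symmetry of a family of solutions

Let $x\in\mathbb R^n$ be the independent variables and let $y\in\mathbb R^k$, $k\ge0$, be free integration constants. Put $d=n+k$, and let $w=(x,y)$ range over a bounded open set $\Omega\subset\mathbb R^d$. A family of solutions is a map $u:\Omega\to\mathbb R^m$. Its jet map of order $p\ge1$ is

$$J_u(w)=\big(x,(\partial_x^\alpha u(w))_{|\alpha|\le p}\big)\in\mathbb R^{D_p},\qquad D_p=n+m\tbinom{n+p}{p}.$$

We assume that the Jacobian $\nabla J_u$ has constant rank $\rho<D_p$. Its range $T_u(w)$ is the tangent space of the prolonged solution manifold.

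The candidate generators are the vector fields $\Psi(x,u)\mathbf c$, where $\Psi$ is a chosen $(n+m)\times K$ dictionary and $\mathbf c\in\mathbb R^K$. The $p$th prolongation of such a field is $L(z)\mathbf c$, $z\in\mathbb R^{D_p}$. The entries of $L$ are polynomials in the derivative coordinates, with coefficients given by derivatives of $\Psi$ of order at most $p$ [1, §2.3].

For a system of maximal rank, a field generates symmetries if its prolongation is tangent to the zero set of the system [1, Theorem 2.31]. As in [9], we impose tangency on the manifold traced out by the observed solutions. The space to be recovered is

$$W=\{\mathbf c\in\mathbb R^K:\ L(J_u(w))\mathbf c\in T_u(w)\text{ for all }w\in\Omega\},\qquad r=\dim W.$$

The theorem of [9] counts all constants among the independent variables, which is the case $k=0$. Its examples with families of solutions correspond to $k>0$. We treat both.

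**Example 2.1.** The family $u=\sum_{j=1}^5y_je^{jx+j^2t}$ solves $u_t=u_{xx}$. The map $y\mapsto(u,u_x,u_{xx},u_{xt},u_{tt})$ is given by a rescaled Vandermonde matrix, so the second jets fill an open part of the equation manifold. Hence $W$ contains every symmetry of the heat equation that lies in the dictionary. An affine dictionary includes $2t\partial_t+x\partial_x$, which does not preserve the family. Thus $W$ cannot in general be found from invariance of the unprolonged data.

### 2.2 A weak invariance condition

Let $A\subset\{1,\dots,D_p\}$ have $\rho+1$ elements and let $B\subset\{1,\dots,d\}$ have $\rho$ elements. For any $v\in C^{p+1}$, define a row vector $F_{A,B}(v)$ by

$$F_{A,B}(v)\mathbf c=\det\big[(L(J_v)\mathbf c)_A,\ (\nabla J_v)_{A,B}\big],$$

where subscripts select rows and columns. No rank condition is imposed on $v$. For the true family,

$$\sum_{A,B}\big(F_{A,B}(u)\mathbf c\big)^2=V^2\operatorname{dist}\big(L(J_u)\mathbf c,\,T_u\big)^2,\tag{4}$$

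where $V$ is the product of the nonzero singular values of $\nabla J_u$.

To see this, let $V_B$ be the volume spanned by the columns indexed by $B$. By the Cauchy–Binet formula, the sum over $A$ is $V_B^2$ times the squared distance from $L(J_u)\mathbf c$ to the span of those columns. This span is $T_u$ whenever $V_B\ne0$. Finally, $\sum_BV_B^2$ is the sum of the principal minors of order $\rho$ of $\nabla J_u^\top\nabla J_u$, which equals $V^2$.

Fix an orthonormal basis $\chi_1,\chi_2,\dots$ of $L^2(\Omega)$ consisting of functions in $C_c^\infty(\Omega)$. Let $\mathbf M(v)$ be the matrix with rows

$$\int_\Omega\chi_j\,F_{A,B}(v)\,dw,\qquad 1\le j\le j_0,\quad\text{all }A,B.$$

We call $\mathbf M(u)\mathbf c=0$ the *weak invariance condition*. Lemma 4.1 shows that it characterizes $W$ for a fixed $j_0$, independent of the number of samples.

**Example 2.2.** Take $u=ye^x$ and $p=1$, with generators $(c_0+c_1x+c_2u)\partial_x+(c_3+c_4x+c_5u)\partial_u$. There is a single minor,

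$$F(u)\mathbf c=e^x(c_4-c_3-c_4x-c_1u-c_2u^2).$$

It vanishes identically exactly on the span of $\partial_x$ and $u\partial_u$. The equation $u_x=u$ was not needed to form it.

## 3 Numerical approximation

The data are points $w_i\in\Omega$ and values $U_i=u(w_i)+\varepsilon_i$, $1\le i\le N$. We take three disjoint parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $N'=\lfloor N/3\rfloor$. They are used to approximate $u$, to approximate the sampling density, and to correct the estimate of $\mathbf M(u)$, respectively.

Given a noise bound $\sigma$ and a confidence parameter $2\le\tau\le\log N$, set

$$s=\ell+p+1,\qquad \nu=\tau/N,\qquad h=\max\{\nu^{1/d},(\sigma^2\nu)^{1/(2s+d)}\}.$$

With this choice,

$$Nh^d\ge\tau,\qquad h^{s+d/2}=\max\{\nu^{s/d+1/2},\ \sigma\sqrt\nu\}.\tag{5}$$

Fix an open set $\Omega_0$ with closure in $\Omega$ that contains the supports of $\chi_1,\dots,\chi_{j_0}$. Fix also a smooth kernel $\mathcal K$, supported in the unit ball, with integral one and vanishing moments of orders $1$ to $s+d$. Write $\mathcal K_h=h^{-d}\mathcal K(\cdot/h)$.

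### 3.1 Approximation of the solutions by local least squares

We use local polynomial fits, as in GMLS [19], and enlarge a stencil where the points are badly placed. A similar adaptation removes logarithms in [20].

Consider the nested grids of cubes of side $2^ih$, $0\le i\le i_*$, where $i_*$ is the first level with $N(2^ih)^d\ge\log^2N$. Let $\mathcal Q$ be the set of cubes of side $h$ within distance $h$ of $\Omega_0$. For large $N$, these cubes and their ancestors lie in $\Omega$.

Suppose that a cube $R$, with side $H$ and center $w_R$, contains $n_R$ points of $\mathcal D_1$. Let $\varphi_R(w)$ be the vector of monomials of degree less than $s$ in $(w-w_R)/H$. Let $P_R$ be the least squares fit in this basis to the data in $R$. Define

$$G_R=\frac1{n_R}\sum_{w_i\in R}\varphi_R(w_i)\varphi_R(w_i)^\top,\qquad S(R)=\frac{H^s+\sigma\sqrt{\tau/n_R}}{\lambda_{\min}(G_R)^{1/2}}.$$

If $n_R=0$ or $G_R$ is singular, put $S(R)=\infty$ and $P_R=0$. On each $Q\in\mathcal Q$, set $\check u=P_R$, where $R$ minimizes $S$ among $Q$ and its ancestors. Then smooth the result:

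$$\hat u=\mathcal K_h*\check u\quad\text{on }\Omega_0.$$

### 3.2 Correction by the first variation

Expand each determinant along its first column. Every entry of $\mathbf M(v)$ becomes a finite sum of integrals

$$I(v)=\int a(w,J_v)\,\det(\nabla J_v)_{A',B}\,dw,\qquad |A'|=|B|=\rho,\tag{6}$$

where $a(w,z)$ is $\pm\chi_j(w)$ times an entry of $L(z)$. Let $\operatorname{cof}_{ib}$ denote the cofactors of $(\nabla J_v)_{A',B}$, taken to be zero for $i\notin A'$. For each jet coordinate $i$, put

$$E_i(v)=\partial_{z_i}a(w,J_v)\det(\nabla J_v)_{A',B}-\sum_{b\in B}\operatorname{cof}_{ib}\,\frac{\partial}{\partial w_b}\big[a(w,J_v(w))\big].\tag{7}$$

Write $E_\alpha(v)\in\mathbb R^m$ for the components belonging to the coordinates $\partial_x^\alpha v$, and set

$$\phi(v)=\sum_{|\alpha|\le p}(-\partial_x)^\alpha E_\alpha(v).$$

For $\xi\in\mathbb R^m$, let $\Phi_v(w)[\xi]$ be the matrix obtained from $\mathbf M(v)$ by replacing each integral (6) with the corresponding number $\phi(v)(w)\cdot\xi$. It vanishes for $w\notin\Omega_0$.

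We estimate the sampling density by

$$\hat\mu(w)=\frac1{N'}\sum_{i\in\mathcal D_2}\mathcal K_{h'}(w-w_i),\qquad h'=N^{-1/(2d+2)},$$

and form the corrected matrix

$$\hat{\mathbf M}=\mathbf M(\hat u)+\frac1{N'}\sum_{i\in\mathcal D_3}\frac{\Phi_{\hat u}(w_i)[U_i-\hat u(w_i)]}{\hat\mu(w_i)}.\tag{8}$$

Terms with $w_i\notin\Omega_0$ or $\hat\mu(w_i)=0$ are omitted. The integrals in $\mathbf M(\hat u)$ involve only known functions, and we regard them as exact.

**Algorithm 1.** *Input:* the data, $\Psi$, $p$, $\ell$, $\rho$, $\sigma$, $\tau$, and the constants $j_0,\gamma_0$ of Lemma 4.1.

1. Compute $\hat u$ from $\mathcal D_1$ and $\hat\mu$ from $\mathcal D_2$.
2. Assemble $\hat{\mathbf M}$ by (8).
3. Return the numerical nullspace $\hat W$, spanned by the eigenvectors of $\hat{\mathbf M}^\top\hat{\mathbf M}$ with eigenvalue at most $\gamma_0^2/4$.

## 4 Error analysis

Let $\Pi$ and $\hat\Pi$ be the orthogonal projections onto $W$ and $\hat W$. When the dimensions agree, $\|\sin\Theta\|_2=\|\hat\Pi-\Pi\|_2$. Our main result, Theorem 4.1, rests on four lemmas. They control the spectral gap, the linearization of $\mathbf M$, the error of $\hat u$, and the sum in (8).

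We recall two standard tools. The first is the Piola identity [21, §8.1]: the cofactors of the Jacobian of a $C^2$ map between open subsets of $\mathbb R^\rho$ satisfy $\sum_b\partial_b\operatorname{cof}_{ib}=0$ for every $i$. The second is Bernstein's inequality. For i.i.d. bounded real variables $Y_i$, with probability at least $1-2e^{-t}$,

$$\Big|\frac1{N'}\sum_{i=1}^{N'}Y_i-\mathbb EY_1\Big|\le C\Big(\sqrt{\mathbb EY_1^2\;t/N}+\|Y_1\|_\infty\,t/N\Big).\tag{9}$$

**Assumption 4.1.** We have $\ell\ge p$ and $\Psi\in C^{2p+1}(\mathbb R^{n+m})$. The family $u$ belongs to the class $\mathcal U(\Lambda,\gamma)$ defined by the following conditions:

- (i) $\|u\|_{C^s(\Omega)}\le\Lambda$;
- (ii) $\nabla J_u$ has rank $\rho$ everywhere, and its nonzero singular values are at least $\gamma$;
- (iii) $\int_\Omega\operatorname{dist}(L(J_u)\mathbf c,T_u)^2\,dw\ge\gamma^2|\mathbf c|^2$ for all $\mathbf c\perp W$.

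**Assumption 4.2.** The pairs $(w_i,\varepsilon_i)$ are i.i.d. The points have an unknown density $\mu$ with $\mu\ge1/\Lambda$ and $\|\mu\|_{C^{d+1}(\Omega)}\le\Lambda$. For some $0\le\sigma\le1$ and all $\xi\in\mathbb R^m$,

$$\mathbb E[e^{\xi\cdot\varepsilon_i}\mid w_i]\le e^{\sigma^2|\xi|^2/2}.$$

Below, $c$, $C$ and the meaning of "large $N$" depend only on the dimensions, $p,\ell,\Lambda,\gamma,\Omega,\Psi$, and the fixed choices of test functions, $\Omega_0$ and kernel. They do not depend on $u,\mu,\sigma$ or $\tau$.

**Remark 1.** These assumptions cover the setting of [9], where $k=0$ and $\sigma=0$. There the prolonged graph is $C^{\ell+1}$ exactly when $u\in C^s$. Condition (ii) holds with $\rho=d$ and any $\gamma\le1$. Condition (iii) holds for every $u$ with some $\gamma>0$, because its left side is a quadratic form with kernel $W$.

Uniform sampling on the graph gives $\mu\propto\det(I+\nabla u^\top\nabla u)^{1/2}$, which lies in $C^{s-1}\subset C^{d+1}$ when $\ell>d$. We additionally ask for $2p+1$ derivatives of the dictionary, which polynomial and trigonometric dictionaries have.

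The target is also the same. With orthonormal normal vectors, the exact matrix $\mathbf P$ of [9] satisfies $|\mathbf P^\top\mathbf c|^2=\sum_i\operatorname{dist}(L(J_u(w_i))\mathbf c,T_u(w_i))^2$. By (iii) and (9), applied to the entries of $N^{-1}\mathbf P\mathbf P^\top$, its left nullspace equals $W$ with probability at least $1-Ce^{-cN}$.

We first reduce the problem to estimating a matrix of fixed size.

**Lemma 4.1.** *Let Assumption 4.1 hold and put $\gamma_0=\gamma^{\rho+1}/2$. There is a $j_0$, the same for all $u\in\mathcal U(\Lambda,\gamma)$, such that $\ker\mathbf M(u)=W$ and $|\mathbf M(u)\mathbf c|\ge\gamma_0|\mathbf c|$ for $\mathbf c\perp W$. If a matrix $\hat{\mathbf M}$ satisfies $\|\hat{\mathbf M}-\mathbf M(u)\|_2\le\epsilon\le\gamma_0/4$, then its numerical nullspace has dimension $r$ and $\|\sin\Theta\|_2\le2\epsilon/\gamma_0$.*

*Proof.* By (4), the vector of minors $F(u)\mathbf c$ vanishes for $\mathbf c\in W$. By (ii) and (iii), its $L^2$ norm is at least $2\gamma_0|\mathbf c|$ for $\mathbf c\perp W$.

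Since $s\ge p+2$, the functions $F(u)\mathbf c$ with $u\in\mathcal U(\Lambda,\gamma)$ and $|\mathbf c|\le1$ are bounded in $C^1(\Omega)$. They form a relatively compact subset of $L^2(\Omega)$, by the Arzelà–Ascoli theorem on compact subsets and dominated convergence. Their expansions in the basis $\chi_j$ therefore converge in $L^2$ uniformly over this set. Choose $j_0$ so that every remainder has norm at most $\gamma_0$. This proves the first claim.

By Weyl's inequality, $\hat{\mathbf M}^\top\hat{\mathbf M}$ has $r$ eigenvalues at most $\epsilon^2$, and the others are at least $(3\gamma_0/4)^2$. For a unit vector $\mathbf c\in\hat W$,

$$\gamma_0\operatorname{dist}(\mathbf c,W)\le|\mathbf M(u)\mathbf c|\le|\hat{\mathbf M}\mathbf c|+\epsilon\le2\epsilon.\qquad\square$$

The next lemma explains why no derivatives are lost. To first order, the error in $\mathbf M$ depends only on the values of $u-v$.

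**Lemma 4.2.** *Let $\Psi\in C^{2p+1}$, and let $u,v$ have norm at most $\Lambda'$ in $C^{2p+1}(\Omega_0)$. Then $\Phi_v(w)$ is a continuous function of $w$ and of the derivatives of $v$ at $w$ up to order $2p+1$. With $C$ depending also on $\Lambda'$, we have $\|\Phi_v\|_\infty\le C$ and*

$$\Big\|\mathbf M(u)-\mathbf M(v)-\int\Phi_v[u-v]\,dw\Big\|_2\le C\|u-v\|_{H^p(\Omega_0)}\|u-v\|_{H^{p+1}(\Omega_0)}.$$

*Proof.* It suffices to treat one integral (6). Since $L\in C^{p+1}$, formula (7) expresses $E(v)$ as a $C^p$ function of $(w,J_v,\nabla J_v)$ that vanishes for $w$ outside the support of $\chi_j$. Differentiating at most $p$ times gives the claims about $\Phi_v$.

Put $v_t=v+t(u-v)$ and $Z=J_u-J_v$. Then $J_{v_t}=J_v+tZ$ is of class $C^{p+1}\subset C^2$. Evaluating all coefficients at $v_t$,

$$\frac d{dt}I(v_t)=\int\Big((\partial_za\cdot Z)\det(\nabla J_{v_t})_{A',B}+a\sum_{i\in A',\,b\in B}\operatorname{cof}_{ib}\,\partial_{w_b}Z_i\Big)dw.$$

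Integrate the second term by parts. There is no boundary term. The derivatives of the cofactors cancel by the Piola identity in the variables indexed by $B$. Hence

$$\frac d{dt}I(v_t)=\int E(v_t)\cdot Z\,dw.$$

As $p\ge1$, we have $|E(v_t)-E(v)|\le C(|Z|+|\nabla Z|)$. Integration in $t$ gives

$$\Big|I(u)-I(v)-\int E(v)\cdot Z\,dw\Big|\le C\int_{\Omega_0}(|Z|+|\nabla Z|)\,|Z|\,dw.$$

The $x$-components of $Z$ vanish, and the others are $\partial_x^\alpha(u-v)$ with $|\alpha|\le p$. The Cauchy–Schwarz inequality bounds the right side as claimed. Further integrations by parts turn $\int E(v)\cdot Z$ into $\int\phi(v)\cdot(u-v)$. $\square$

We next bound the error of $\hat u$. Put $\omega_N=(\log N/\tau)^{s/d+1/2}$.

**Lemma 4.3.** *Under Assumptions 4.1 and 4.2, for large $N$, with probability at least $1-e^{-\tau}/2$,*

$$\|\hat u-u\|_{H^j(\Omega_0)}\le Ch^{s-j},\qquad\|\hat u-u\|_{C^j(\Omega_0)}\le C\omega_Nh^{s-j},\qquad0\le j\le s.$$

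*Proof.* Consider a cube $R$ of side $H$ with $S(R)<\infty$. Let $\mathbf V$ be its design matrix, so that $\mathbf V^\top\mathbf V=n_RG_R$. The matrix $\mathbf O=\mathbf V(\mathbf V^\top\mathbf V)^{-1/2}$ has orthonormal columns.

The coefficients of $P_R$ differ from those of the Taylor polynomial of $u$ at $w_R$ by $(n_RG_R)^{-1/2}\mathbf O^\top(\mathbf e+\boldsymbol\varepsilon)$. Here $\mathbf e$ collects the Taylor remainders, each at most $CH^s$, and $\boldsymbol\varepsilon$ collects the noise. Write $|\mathbf O^\top\boldsymbol\varepsilon|=\sigma\zeta_R$, with $\zeta_R=0$ if $\sigma=0$. Then

$$\sup_R|P_R-u|\le C\,S(R)\,(1+\zeta_R/\sqrt\tau).\tag{10}$$

Given the points, $\mathbb P(\zeta_R>t)\le Ce^{-ct^2}$. The last factor of (10) therefore has conditional $\tau$th moment at most $C^\tau$. These bounds apply to the selected cubes, since the selection depends only on the points.

Call $R$ *good* if $n_R\ge c_0NH^d$ and $\lambda_{\min}(G_R)\ge c_0$, for a small constant $c_0$. The mean of $1_R(w_i)$ and the eigenvalues of the mean of $1_R\varphi_R\varphi_R^\top(w_i)$ are comparable to $H^d$. Apply (9) entrywise, with $t$ a small multiple of $NH^d$. This gives

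$$\mathbb P(R\text{ is not good})\le Ce^{-cNH^d}.\tag{11}$$

By (5), $\sigma\sqrt{\tau/(Nh^d)}\le h^s$. Thus a good cube of level $i$ has $S(R)\le C(2^ih)^s$.

Let $\mathcal G$ be the event that every cube under consideration with $NH^d\ge C_1\log N$ is good. There are at most $CN\log N$ cubes, so $\mathbb P(\mathcal G)\ge1-N^{-2}$ for a large constant $C_1$. On $\mathcal G$, each $Q\in\mathcal Q$ lies in a good cube. The lowest level $i_Q$ at which this happens satisfies $2^{di_Q}\le C\log N/\tau$.

Outside a further event of probability $N^{-2}$, all selected cubes have $\zeta_R\le C\sqrt{\log N}$. Then (10) yields $\|\check u-u\|_\infty\le C\omega_Nh^s$.

For the $L^2$ bound, note that $i_Q=i\ge1$ forces the cube of level $i-1$ containing $Q$ not to be good. By (5), (10) and (11),

$$\mathbb E\Big[1_{\mathcal G}\sup_Q|\check u-u|^\tau\Big]\le(Ch^s)^\tau\Big(1+\sum_{i\ge1}\big(2^{is}e^{-c2^{(i-1)d}}\big)^\tau\Big)\le(C'h^s)^\tau.$$

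The last step uses $\sum a_i^\tau\le(\sum a_i)^\tau$. Since $\tau\ge2$, Jensen's inequality over the cubes gives $\mathbb E[1_{\mathcal G}\|\check u-u\|_{L^2}^\tau]\le(Ch^s)^\tau$. By Markov's inequality, $\|\check u-u\|_{L^2}\le Ch^s$ on $\mathcal G$, except with probability $e^{-\tau}/4$. For large $N$ we also have $2N^{-2}\le e^{-\tau}/4$.

Finally, for $|\beta|\le s$,

$$\partial^\beta(\hat u-u)=(\partial^\beta\mathcal K_h)*(\check u-u)+(\mathcal K_h*\partial^\beta u-\partial^\beta u).\tag{12}$$

The last term is $O(h^{s-|\beta|})$ by the moment conditions, and $\|\partial^\beta\mathcal K_h\|_{L^1}\le Ch^{-|\beta|}$. Young's inequality completes the proof. $\square$

The last lemma is a split-sample version of the kernel quadrature of [17].

**Lemma 4.4.** *Let Assumption 4.2 hold and fix $\eta>0$. Let $f:\Omega\to\mathbb R$ and $g:\Omega\to\mathbb R^m$ be bounded deterministic functions that vanish outside $\Omega_0$. For $N$ large in terms of $\eta$, with probability at least $1-\eta e^{-\tau}$,*

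$$\Big|\frac1{N'}\sum_{i\in\mathcal D_3}\frac{f(w_i)+g(w_i)\cdot\varepsilon_i}{\hat\mu(w_i)}-\int f\Big|\le C_\eta\Big(\sqrt\nu\,\big(\|f\|_{L^2}+\sigma\|g\|_\infty\big)+\nu\|f\|_\infty\Big).$$

*Proof.* On $\Omega_0$, the moment conditions give $|\mathbb E\hat\mu-\mu|\le C(h')^{d+1}=CN^{-1/2}$. Both $\hat\mu$ and its mean are $C\sqrt N$-Lipschitz. Applying (9) on a grid of mesh $N^{-2}$, we obtain, with probability at least $1-N^{-2}$,

$$\|\hat\mu-\mu\|_{L^\infty(\Omega_0)}^2\le\frac{C\log N}{N(h')^d}\le CN^{-1/2}.\tag{13}$$

In particular, $\hat\mu\ge1/(2\Lambda)$ on $\Omega_0$.

Condition on a sample $\mathcal D_2$ satisfying (13). By (9) and the sub-Gaussian tail of the noise, the average over $\mathcal D_3$ differs from $\int f\mu/\hat\mu$ by at most the asserted bound. It remains to estimate

$$\int f\frac\mu{\hat\mu}-\int f=-\int\frac f\mu(\hat\mu-\mathbb E\hat\mu)-\int\frac f\mu(\mathbb E\hat\mu-\mu)+\int\frac{f(\hat\mu-\mu)^2}{\mu\hat\mu}.$$

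On (13), the last two terms are at most $CN^{-1/2}\|f\|_{L^2}$. Up to sign, the first is a centered average over $\mathcal D_2$ of

$$Y_i=\int(f/\mu)(w)\,\mathcal K_{h'}(w-w_i)\,dw.$$

Young's inequality gives $\mathbb EY_i^2\le C\|f\|_{L^2}^2$ and $|Y_i|\le C\|f\|_\infty$, so (9) applies, now without conditioning. Taking $t=C_2\tau$ in the three tail bounds gives total failure probability at most $6e^{-C_2\tau}+N^{-2}$. This is at most $\eta e^{-\tau}$ for large $C_2$ and $N$. $\square$

We can now prove the main result.

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold. Let $2\le\tau\le\log N$, with $\tau=\log N$ if $\ell=p$. For large $N$, with probability at least $1-e^{-\tau}$, Algorithm 1 returns a space of dimension $r$, and*

$$\|\sin\Theta\|_2\le C\Big[\sigma\Big(\frac\tau N\Big)^{1/2}+\Big(\frac\tau N\Big)^{\frac{\ell+p+1}d+\frac12}+h^{2\ell+1}\Big].$$

*If $\ell\ge p+d/2$, the last term can be omitted.*

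Taking $\sigma=0$ and $\tau=\log N$ gives (2) with probability at least $1-1/N$. Taking $\tau$ constant gives (3).

*Proof.* Condition on a sample $\mathcal D_1$ for which Lemma 4.3 holds. Then

$$\|\hat u-u\|_{C^{2p+1}(\Omega_0)}\le C\omega_Nh^{\ell-p}\le C.$$

Indeed, $\omega_N=1$ if $\ell=p$. Otherwise we use $h\le(\log N/N)^{1/(2s+d)}$. Hence Lemma 4.2 applies with $v=\hat u$. Together with (8), it gives

$$\hat{\mathbf M}-\mathbf M(u)=\frac1{N'}\sum_{i\in\mathcal D_3}\frac{\Phi_{\hat u}(w_i)[(u-\hat u)(w_i)+\varepsilon_i]}{\hat\mu(w_i)}-\int\Phi_{\hat u}[u-\hat u]\,dw+\mathbf R,\tag{14}$$

where $\|\mathbf R\|_2\le Ch^{s-p}h^{s-p-1}=Ch^{2\ell+1}$.

Each entry of the remaining difference has the form treated in Lemma 4.4, with

$$\|f\|_{L^2}\le Ch^s,\qquad\|f\|_\infty\le C\omega_Nh^s,\qquad\|g\|_\infty\le C.$$

The number of entries is fixed, and $\omega_N\sqrt\nu\le1$ for large $N$. Choose $\eta$ small enough for a union bound over the entries. With total probability at least $1-e^{-\tau}$,

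$$\|\hat{\mathbf M}-\mathbf M(u)\|_2\le C\big(\sqrt\nu\,(h^s+\sigma)+h^{2\ell+1}\big)\le C\big(h^{s+d/2}+h^{2\ell+1}\big).$$

Lemma 4.1 and (5) give the bound. Finally, $2\ell+1\ge s+d/2$ is equivalent to $\ell\ge p+d/2$. $\square$

The expansion (14) also identifies the limiting distribution under noise.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $\ell>p+d/2$ and $\tau=\log N$. Fix $u$, $\sigma>0$ and the law of $(w_i,\varepsilon_i)$. Then*

$$\sqrt{N'}\,(I-\Pi)\hat\Pi\ \Longrightarrow\ -\mathbf M(u)^+\,\mathbf Z\,\Pi,$$

*where $^+$ denotes the pseudoinverse and $\mathbf Z$ is a centered Gaussian matrix with the covariance of $\Phi_u(w_1)[\varepsilon_1]/\mu(w_1)$.*

*Proof.* Write $\mathbf M=\mathbf M(u)$ and $\mathbf E=\hat{\mathbf M}-\mathbf M$. In (14), $\mathbf R=o_P(N^{-1/2})$ because $2(2\ell+1)>2s+d$. By Lemma 4.4 with $g=0$, the terms containing $u-\hat u$ contribute $O_P(\sqrt\nu\,h^s)=o_P(N^{-1/2})$.

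Lemmas 4.2 and 4.3, with (13), show that $\Phi_{\hat u}/\hat\mu\to\Phi_u/\mu$ uniformly in probability. Replacing the first by the second in the noise term changes it by a conditionally centered average with conditional variance $o_P(1/N)$. The central limit theorem now gives $\sqrt{N'}\mathbf E\Rightarrow\mathbf Z$.

By the proof of Lemma 4.1, with probability tending to one, $\|\hat{\mathbf M}\hat\Pi\|_2\le\|\mathbf E\|_2$ and $\|\hat{\mathbf M}^\top\hat{\mathbf M}\hat\Pi\|_2\le\|\mathbf E\|_2^2$. Hence $\mathbf M^\top(\mathbf M+\mathbf E)\hat\Pi=O(\|\mathbf E\|_2^2)$. Multiply by $(\mathbf M^\top\mathbf M)^+$ and use $\hat\Pi-\Pi=O(\|\mathbf E\|_2)$ to obtain

$$(I-\Pi)\hat\Pi=-\mathbf M^+\mathbf E\,\Pi+O(\|\mathbf E\|_2^2).\qquad\square$$

Independence can be dropped at the cost of the factor $N^{-1/2}$. This covers the tensor grids used in the experiments of [9], as well as systematic errors from a numerical solver.

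**Theorem 4.2.** *Let Assumption 4.1 hold. Let the points be arbitrary, with fill distance $h_0=\sup_{w\in\Omega}\min_i|w-w_i|$, and let $|\varepsilon_i|\le\delta$. For small $h_0$ and $\delta$, there is a smoothed local least squares fit $\hat u$ such that the numerical nullspace of $\mathbf M(\hat u)$ has dimension $r$ and*

$$\|\sin\Theta\|_2\le C\,(h_0^{\ell+p+1}+\delta).$$

*Proof.* Take $h=\max\{C_3h_0,\delta^{1/s}\}$. Divide each $Q\in\mathcal Q$ into $s^d$ equal subcubes, and select the data point nearest to each of their centers. No nonzero polynomial of degree less than $s$ vanishes at all these centers. If $C_3=C_3(s,d)$ is large, the selected points are therefore distinct, lie in $Q$, and have a Gram matrix with $\lambda_{\min}\ge c$.

Let $\check u$ on $Q$ be the least squares fit at these points. Then $\|\check u-u\|_\infty\le C(h^s+\delta)\le Ch^s$. By (12), $\hat u=\mathcal K_h*\check u$ satisfies $\|\hat u-u\|_{C^j(\Omega_0)}\le Ch^{s-j}$ for $j\le s$.

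Since $\ell\ge p$, we have $2p+1\le s\le2\ell+1$. Lemma 4.2 gives

$$\|\mathbf M(\hat u)-\mathbf M(u)\|_2\le C(h^s+h^{2\ell+1})\le Ch^s,$$

and Lemma 4.1 finishes the proof. $\square$

## 5 Examples

In this section, we evaluate the rates on earlier benchmarks and then give an equation for which (3) is sharp.

### 5.1 The benchmarks of Kreider, Harlim and Huang

The table compares guaranteed rates for i.i.d. points, up to logarithms, at values of $\ell$ used in [9]. All four cases satisfy $\ell>p+d/2$. The regularity assumed of the solutions is the same in every column, but our local fits have degree $\ell+p$ instead of $\ell$.

| Problem | $(d,p,\ell)$ | Bound (1) | Theorem 4.1, exact data | Theorem 4.1, fixed noise |
|---|---|---|---|---|
| Linear ODE, one solution | $(1,1,3)$ | $N^{-2}$ | $N^{-11/2}$ | $N^{-1/2}$ |
| Stuart–Landau family | $(3,1,4)$ | $N^{-1/3}$ | $N^{-5/2}$ | $N^{-1/2}$ |
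| Transport equation | $(2,1,3)$ | $N^{-1/2}$ | $N^{-3}$ | $N^{-1/2}$ |
| Heat equation | $(2,2,4)$ | $N^{-1}$ | $N^{-4}$ | $N^{-1/2}$ |

### 5.2 A forced equation

Consider a state $u_1$ and an observed forcing $u_2$, related by

$$\partial_{x_1}^pu_1=u_2-\theta x_1,\qquad0\le\theta\le1.\tag{15}$$

Even the translation symmetries of this equation cannot be recovered faster than (3).

**Theorem 5.1.** *Let $n,p\ge1$, $\ell\ge p$, $m=2$, $k\ge2\binom{n+p}p-1$ and $\rho=D_p-1$. Let $\Psi=I$, so that the candidate generators are translations. Let the points be uniform on $\Omega=(0,1)^d$, with independent $\mathcal N(0,\sigma^2I)$ noise. There are $\Lambda,\gamma,c>0$ such that, for all $N\ge1$, all $0\le\sigma\le1$ and every estimator $\hat\Pi$,*

$$\sup_{u\in\mathcal U(\Lambda,\gamma)}\mathbb P_u\Big(\|\hat\Pi-\Pi\|_2\ge c\big(\sigma N^{-1/2}+N^{-s/d-1/2}\big)\Big)\ge\frac38.$$

*Proof.* We use Le Cam's method with two mixtures [22, Chapter 2].

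*Step 1: the families.* Let $e_1=(1,0,\dots,0)\in\mathbb N^n$, and let $\mathcal I$ consist of all multi-indices $\alpha$ and $\alpha+pe_1$ with $|\alpha|\le p$. It has $2\binom{n+p}p-1$ elements. Label that many of the constants by $\mathcal I$, and set

$$u_1=\sum_{\alpha\in\mathcal I}y_\alpha\frac{x^\alpha}{\alpha!}+f(w),\qquad u_2=\partial_{x_1}^pu_1+\theta x_1,\qquad\|f\|_{C^{s+p}}\le\epsilon_0.$$

These families are bounded in $C^s$. The jet $J_u$ is the image of $(x,(\partial_x^\alpha u_1)_{\alpha\in\mathcal I})$ under an affine bijection onto the hyperplane (15). The linear part of this bijection and its inverse are bounded uniformly in $\theta$.

For $f=0$, the Jacobian of $(x,(\partial_x^\alpha u_1)_{\alpha\in\mathcal I})$ with respect to $(x,(y_\alpha)_{\alpha\in\mathcal I})$ has bounded entries. It is block triangular with determinant one. Hence (ii) holds uniformly for small $\epsilon_0$, and $T_u$ is the direction space of the hyperplane.

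For a translation $\mathbf c=(\xi,\eta_1,\eta_2)$, it follows that

$$\operatorname{dist}(L\mathbf c,T_u)=\frac{|\eta_2-\theta\xi_1|}{\sqrt{2+\theta^2}}.$$

Thus $W=W_\theta=\{\eta_2=\theta\xi_1\}$, and (iii) holds for any $\gamma\le1/\sqrt2$. For $\theta>0$,

$$\|\Pi_\theta-\Pi_0\|_2=\theta/\sqrt{1+\theta^2}>\theta/2.$$

Suppose that, for some prior on $f$, the laws of the data under $0$ and $\theta$ have total variation distance at most $1/4$. No estimate is within $\theta/4$ of both projections. The two probabilities of an error of at least $\theta/4$ then add up to at least $3/4$. It suffices to arrange this for each of the two terms in the rate.

*Step 2: the noise term.* If $\sigma>0$, take $f=0$ and $\theta=\sigma/(2\sqrt N)$. The Kullback–Leibler divergence is at most $N\theta^2/(2\sigma^2)=1/8$. Pinsker's inequality bounds the total variation distance by $1/4$.

*Step 3: a prior for the sampling term.* Partition $\Omega$ into cubes $Q$ of side $H=1/\lceil N^{1/d}\rceil$, with centers $w_Q$. Put $t_Q=(w-w_Q)/H$. Choose $\psi\in C_c^\infty((-1,1)^d)$ equal to one on $[-\frac12,\frac12]^d$. For a bounded array $\mathbf a$, define

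$$f_{\mathbf a}=\epsilon_1H^{s+p}\sum_Q\psi(t_Q)\sum_{\beta\in\mathbb N^d}2^{-|\beta|}a_{Q,\beta}\,t_Q^\beta.$$

The inner series converges with all derivatives on $[-1,1]^d$, and the supports have bounded overlap. For a small constant $\epsilon_1$, we therefore have $\|f_{\mathbf a}\|_{C^{s+p}}\le\epsilon_0$ whenever $\|\mathbf a\|_\infty\le1$.

Let the coefficients be independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$. The square root of this density, extended by zero, has a derivative of $L^2$ norm $\pi/2$. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. Hence every finitely supported shift $\mathbf b$ satisfies

$$d_{\rm TV}(\mathbf a,\mathbf a+\mathbf b)\le\tfrac\pi2\|\mathbf b\|_2.\tag{16}$$

*Step 4: absorbing $\theta$ into a shift.* Condition on the points. Let $w'$ denote $w$ with the coordinate $x_1$ removed. The $w_i'$ are almost surely distinct. For $w_i\in Q$, let $\mathcal L_i$ be the set of $l\ne i$ such that $w_l$ lies in the concentric cube $2Q$. Define

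$$g_i(w)=\psi(t_Q)\,\frac{(x_1-x_{i,1})^p}{p!}\prod_{l\in\mathcal L_i}\frac{(w'-w_l')\cdot(w_i'-w_l')}{|w_i'-w_l'|^2}.$$

The product does not depend on $x_1$, and $\psi(t_Q)$ is compactly supported inside $2Q$. Consequently, for every $l$,

$$g_i(w_l)=0,\qquad\partial_{x_1}^pg_i(w_l)=1_{\{l=i\}}.$$

Write $g_i=f_{\mathbf b_i}$, where $\mathbf b_i$ is finitely supported on the coefficients of $Q$. Put $\mathbf b=\theta\sum_ix_{i,1}\mathbf b_i$. The families with parameters $(f_{\mathbf a},\theta)$ and $(f_{\mathbf a+\mathbf b},0)$ then have identical values at all sample points.

To bound $\mathbf b$, use the submultiplicative norm $\sum_\beta2^{|\beta|}|q_\beta|$ on polynomials $\sum_\beta q_\beta t_Q^\beta$. The factor $(x_1-x_{i,1})^p$ has norm at most $CH^p$. The $l$th affine factor has norm at most $CH/|w_i'-w_l'|$. Therefore

$$\|\mathbf b_i\|_2\le CH^{-s}\prod_{l\in\mathcal L_i}\frac{CH}{|w_i'-w_l'|}.$$

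Different cubes use disjoint coefficients, and the cube containing $w_i$ holds at most $2^{|\mathcal L_i|}$ points. The Cauchy–Schwarz inequality within each cube gives

$$\|\mathbf b\|_2^2\le C\theta^2H^{-2s}\sum_i\prod_{l\in\mathcal L_i}\frac{CH^2}{|w_i'-w_l'|^2}.$$

Since $d-1\ge k\ge3$, we have $\int_{2Q}H^2|w_i'-w'|^{-2}\,dw\le CH^d$. Given $w_i$, the other points are independent, so each product has expectation at most $(1+CH^d)^N\le C$. It follows that

$$\mathbb E\|\mathbf b\|_2\le C\theta H^{-s}\sqrt N.$$

Average (16) over the points. For $\theta=c'N^{-s/d-1/2}$ with $c'$ small, the two laws of the exact data have total variation distance at most $1/4$. Adding independent noise cannot increase this distance. $\square$

**Remark 2.** The noise term is unavoidable for all $n,k,m,p$, including $k=0$. Take $u=(\theta x_1,0,\dots,0)$, $\rho=n$ and the translation dictionary. Then $T_u=W_\theta\times\{0\}$, so (ii) and (iii) hold with $\gamma=1$. Again $\|\Pi_\theta-\Pi_0\|_2=\theta/\sqrt{1+\theta^2}$, and Step 2 applies unchanged.

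## 6 Summary and discussion

The symmetries within a dictionary are determined by finitely many integrals of minors of the jet map. To first order, these integrals respond only to the values of the solutions. Errors in the estimated derivatives enter through a product, which is negligible for smooth solutions. This leads to the rate (3), to Gaussian fluctuations under noise, and to linear stability under arbitrary small data errors.

Our lower bound for exact data uses an underdetermined equation with free constants. It shows that the general theorem is sharp, but we do not claim that $N^{-s/d-1/2}$ is optimal for narrower classes, such as determined systems or a single solution. Nor do we know whether the threshold $\ell\ge p+d/2$ can be lowered by higher-order corrections.

The analysis assumes that the independent variables and integration constants are observed exactly, and that the rank $\rho$, the smoothness, the class constants and a noise bound are supplied. Choosing these inputs from the data and testing the method numerically are left for future work.
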